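# MINIMAX CONSENSUS TARGETS: AN EXACT LABEL-FREE IMPROVEMENT CRITERION FOR TWO-VIEW DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

View-decomposed distillation trains a student on the geometric pool of two teacher predictions. Its known improvement criterion concerns this one target and requires the unknown ideal distribution. We solve the corresponding label-free problem over all targets, assuming that each view's logit error has oscillation at most $B$. For every $B$ and every feasible consensus mass $Z$, we determine the exact worst-case forward KL of the original teacher and of the geometric pool on four or more tokens. We then construct a minimax target. Its guarantee holds at every vocabulary size, and no rule can improve that guarantee by more than an amount exponentially small in that size. Geometric pooling matches the guarantee at exactly three values of $Z$. Elsewhere it is strictly worse, and its worst-case error can be of order $B$ where the optimum is $O(\log B)$.

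## 1 INTRODUCTION

A teacher scored under two prompts gives two next-token distributions, $p_0$ and $p_T$. View-Decomposed On-Policy Distillation (VD-OPD; Anonymous, 2027) forms the consensus $c=\sqrt{p_0\odot p_T}$, its mass $Z=\sum_i c_i$, and the target $r=c/Z$. Let $p^\star$ be the ideal distribution, $\mathcal E(q)=D_{\rm KL}(p^\star\|q)$, and $\delta=\log p_T-\log p_0$. Theorem 1 of that paper states that, on average over the second prompt,

$$\mathcal E(p_0)-\mathbb E\,\mathcal E(r)=\mathcal G-\mathcal C,\qquad \mathcal G=\tfrac12\langle p^\star-p_0,\mathbb E\delta\rangle,\quad \mathcal C=\mathbb E D_{\rm KL}(p_0\|r). \tag{1}$$

The resulting criterion, $\mathcal G>\mathcal C$, has two limitations. It depends on $p^\star$, which a method without labels never sees. It also does not say whether another target would improve more. The same paper's Theorem 8 optimizes over targets under a bound on logit error, but only for two tokens and identical views.

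We remove both limitations under that error bound, with arbitrary vocabularies and arbitrary disagreement. We make three contributions:

- **An observable improvement criterion.** On four or more tokens, geometric pooling lowers the worst-case error if and only if $Z<1$. We compute the gain exactly.
- **The largest possible improvement.** An explicit target attains the minimax error for every $(B,Z)$, up to a term exponentially small in the vocabulary size.
- **A separation from geometric pooling.** We identify every case in which $r$ matches the optimum, and show that the ratio between their errors is unbounded.

## 2 Related Work

**Guarantees for pooling.** Heskes (1997) showed that the logarithmic pool beats its average member by $-\log Z$. Neyman & Roughgarden (2023) proved that it maximizes the worst-case gain over that average. Razafindralambo et al. (2026) identified the power means that never lose to the average. These results leave the truth unrestricted. Once the views are known to be close to it, we find that the logarithmic pool is generally not minimax.

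**Adaptive and robust aggregation.** AVSD interpolates between geometric and arithmetic teacher targets through a gate that is evaluated empirically (Nguyen et al., 2026). Our target also combines these two means, with a coefficient fixed by a matching lower bound. Arieli et al. (2018) and Chen et al. (2026) study worst-case aggregation of Bayesian experts' binary forecasts, which is a different uncertainty model.

**Bounded likelihood ratios.** The sharp KL bound for a single log-ratio of bounded oscillation is known from differential privacy (Dong et al., 2020; Harrison & Manurangsi, 2025). Our lower bound uses the classical link between minimax KL and channel capacity. Its two-level construction follows the idea of on–off signaling for the Poisson channel (Wyner, 1988). The new difficulty is that the two views have separate unknown normalizations, and one target must handle all of them.

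## 3 Preliminary Study

**Setup.** Fix a prefix, a vocabulary of $d\ge2$ tokens, and a known $B>0$. Write $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. A triple $(p^\star,p_0,p_T)$ of strictly positive distributions is *admissible* if

$$\operatorname{osc}(\log p_0-\log p^\star)\le B,\qquad \operatorname{osc}(\log p_T-\log p^\star)\le B. \tag{2}$$

The two errors may be related in any way. Throughout, $\psi(s)=s-1-\log s$ and

$$h=\frac B2,\quad k=\cosh h-1,\quad \zeta=\frac h{\sinh h},\quad m=h\coth h,\quad \Psi=m-1-\log\zeta. \tag{3}$$

The feasible consensus masses are exactly $Z\in[\operatorname{sech}h,1]$ (Appendix A.2).

**Observation 1: Improvement for every ideal distribution needs large disagreement.** Fix views compatible with (2). Some target beats $p_0$ for every admissible $p^\star$ if and only if $\operatorname{osc}(\delta)>B$. The mass $Z$ forces this condition exactly when $Z<\operatorname{sech}(B/4)$ (Appendix A.7). To cover the whole range of $Z$, we therefore compare worst-case errors.

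**Observation 2: Existing results bound only one side.** The sharp single-view bound is $\mathcal E(p_0)\le\Psi$. Combining it with Heskes's identity gives

$$\mathcal E(r)\le\Psi+\log Z. \tag{4}$$

This is the strongest guarantee we know how to obtain from earlier work. It does not bound what other targets can achieve.

## 4 Method

**Overview.** We rescale each coordinate of $c$ according to how much the views disagree there. A single scalar, computed from $B$ and $Z$, sets the direction and strength of the correction.

### 4.1 Balancing agreement and disagreement

For real $t$, define

$$a_t=\frac{Z\cosh h-\cosh t}{k},\qquad b_t=\frac{\cosh t-Z}{k},\qquad a=a_0,\quad b=b_0. \tag{5}$$

Then $a,b\ge0$, $a+b=Z$, and $a+b\cosh h=1$. In the hardest instances, the views agree on consensus mass $a$ and disagree maximally on consensus mass $b$. Define $\gamma\in[\zeta,e^{m-1}]$ and $R=R(Z)$ by

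$$\boxed{\,a(\gamma-\zeta)=bR,\qquad R=m-1-\log\gamma.\,} \tag{6}$$

The solution is unique, $R$ is strictly increasing in $Z$, and $\gamma\le1$ exactly when $Z\ge\zeta$ (Appendix A.1).

### 4.2 The minimax consensus target

Put $w=\delta/2$. If $Z\ge\zeta$, set $\hat t=0$. Otherwise, let $\hat t$ be the point of $[\max_i w_i-h,\ \min_i w_i+h]$ closest to zero. This interval is nonempty by (2). Our target is

$$\boxed{\,q^\sharp_i\propto c_i\,G(w_i-\hat t),\qquad G(v)=\gamma+(1-\gamma)\frac{\cosh v-1}{k}.\,} \tag{7}$$

Its weights are positive: $G\ge\gamma$ when $\gamma\le1$, and $G\ge1$ on $[-h,h]$ when $\gamma>1$. Computing it takes $O(d)$ operations and one scalar root.

Since $c_i\cosh w_i=(p_{0,i}+p_{T,i})/2$, the target mixes the geometric and arithmetic pools when $Z>\zeta$. When $Z<\zeta$, it suppresses disputed tokens more strongly than the geometric pool does.

### 4.3 Optimal improvement over the original teacher

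A *rule* $\hat p$ maps the two views to a possibly random target. Let $\mathcal W_d(\hat p;Z)$ be the supremum of its expected error over admissible triples with $d$ tokens and mass $Z$. Put

$$t_Z=\operatorname{arcosh}(Z\cosh h),\qquad Y_t=a_te^h+b_t,\qquad \varphi(Y)=m-\frac\zeta Y-\log Y.$$

The function $\varphi$ increases up to its maximum $\varphi(\zeta)=\Psi$. With $\Phi(Y)=\varphi(\min\{Y,\zeta\})$, define

$$R_0(Z)=\Phi\Big(\max_{|t|\le t_Z}e^{-t}Y_t\Big),\qquad R_{\rm geo}(Z)=\Phi(Y_0)+\log Z. \tag{8}$$

Let $Z_1\in(\operatorname{sech}h,\zeta)$ be the unique mass at which $Y_0=\zeta$.

**Theorem 1 (Exact label-free improvement).** *Let $B>0$ and $Z\in[\operatorname{sech}h,1]$.*

*(a) For every $d\ge2$, every admissible triple of mass $Z$ satisfies $\mathcal E(q^\sharp)\le R(Z)$. Conversely, there is $K=K(B,Z)$ such that, for all $d$, every rule satisfies*

$$\mathcal W_d(\hat p;Z)\ge R(Z)-K2^{-d/8}.$$

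*(b) For every $d\ge4$, we have $\mathcal W_d(p_0;Z)=R_0(Z)$ and $\mathcal W_d(r;Z)=R_{\rm geo}(Z)$. The gain $R_0-R_{\rm geo}$ is at least $-\log Z$, with equality when $Z\ge Z_1$. In particular, it is positive if and only if $Z<1$.*

*(c) We have $R(Z)\le R_{\rm geo}(Z)$, with equality if and only if $Z\in\{\operatorname{sech}h,\ \zeta,\ 1\}$.*

The largest worst-case improvement that any rule can make is therefore $R_0-R$, up to the exponentially small term. Outside the three listed masses, $q^\sharp$ has strictly smaller worst-case error than $r$ for every $d\ge4$.

*Proof sketch.* After fixing an unknown relative normalization $t$, the constraint on each token becomes a square in logit coordinates. We bound each token's loss by functions whose sums depend only on $Z$ and the normalization. Any $t\ne0$ creates slack of at least $\zeta(\cosh t-1)$, and this slack covers the cost of not knowing $t$. For the lower bound, we hide a balanced random subset among the tokens on which the views agree. Complete proofs are in Appendix A. □

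## 5 COMPARISON OF TARGETS

**Corollary 2 (Cost of geometric pooling).** *If $Z\ge\zeta$, then $R_{\rm geo}-R\le\log(2-Z)$. At $Z=Z_1$,*

$$R_{\rm geo}\ge \frac B2-1-\log\Big(1+\frac B2\Big),\qquad R\le\log\Big(2+\frac B2\Big).$$

**A numerical instance.** For $B=4$ and $Z=0.3$, formulas (6) and (8) give the following values.

| Target | Original teacher | Geometric pool | Minimax consensus |
|---|---|---|---|
| Worst-case KL (nats) | 1.670 | 0.466 | **0.298** |

**Random wrappers.** The upper bounds hold for each admissible triple, so they can be averaged over the second prompt. In the setting of (1), if (2) holds almost surely, then

$$\mathcal G-\mathcal C\ge\mathcal E(p_0)-\mathbb ER_{\rm geo}(Z),\qquad \mathcal E(p_0)-\mathbb E\,\mathcal E(q^\sharp)\ge\mathcal E(p_0)-\mathbb ER(Z).$$

> **Takeaway.** Geometric pooling is nearly optimal when the views mostly agree. Under strong disagreement, it can lose an unbounded factor.

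## 6 Conclusion

Under bounded logit error, the consensus mass determines how much a label-free target can lower the teacher's worst-case error, and (7) achieves this gain. The result requires a known bound $B$, which identity (1) does not. At finite $d$, the minimax value is determined up to an exponentially small term. Our analysis concerns targets at a fixed prefix and makes no claim about trained students.

## A PROOFS

### A.1 Elementary identities

Put $\tau=\tanh(h/2)=k/\sinh h$. From (3),

$$m=\zeta\cosh h,\quad m\mp h=\zeta e^{\mp h},\quad m-\zeta=\zeta k=h\tau,\quad \operatorname{sech}h<\zeta<1<m<1+h. \tag{9}$$

We also use

$$1/\zeta-1\le k/3,\qquad \log(1/\zeta)\le h^2/6,\qquad \log(1/\zeta)\le\zeta k. \tag{10}$$

The first two follow by comparing the power series of $\sinh h/h$ with those of $(2+\cosh h)/3$ and $e^{h^2/6}$. For the third,

$$\log(1/\zeta)=\int_0^h(\coth s-1/s)\,ds\le\int_0^h\tanh(s/2)\,ds\le h\tau.$$

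As $Z$ runs from $\operatorname{sech}h$ to $1$, the ratio $a/b$ increases from $0$ to $\infty$. On $[\zeta,e^{m-1}]$, the function $(m-1-\log\gamma)/(\gamma-\zeta)$ decreases from $\infty$ to $0$. Hence (6) has a unique solution, and $\gamma$ decreases continuously and strictly from $e^{m-1}$ to $\zeta$. It satisfies

$$\gamma-\zeta+R=\zeta k+\psi(\gamma),\qquad \gamma Z=\zeta+b\psi(\gamma),\qquad R=a\big(\gamma k+\psi(\gamma)\big). \tag{11}$$

The first identity follows from (9). The others use $a+b\cosh h=1$ and (6):

$$\gamma Z-\zeta=a(\gamma-\zeta)+b(\gamma-m)=b(R+\gamma-m),\qquad R=aR+a(\gamma-\zeta)\cosh h.$$

By the second identity, $\gamma$ takes the value $1$ at $Z=\zeta$.

Finally, $Y_0=Z+(e^h-1)a$ is increasing and affine in $Z$. It equals $\operatorname{sech}h$ at $Z=\operatorname{sech}h$ and exceeds $\zeta$ at $Z=\zeta$. Thus $Z_1$ is well defined.

### A.2 Coordinates for admissible triples

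Let $D=\{(x,y):y>0,\ |x|+|\log y|\le h\}$. Its *corners* are $(0,e^{\pm h})$ and $(\pm h,1)$. Note that $p_0=ce^{-w}$ and $p_T=ce^{w}$ coordinatewise.

**Lemma 3 (Relative normalization).** *A triple is admissible if and only if there are $t\in\mathbb R$ and $y_i>0$ such that*

$$p^\star_i=c_iy_i/Y,\qquad Y=\textstyle\sum_i c_iy_i,\qquad (x_i,y_i)\in D\ \text{ for } x_i=w_i-t.$$

*Proof.* Let $f=\log(p^\star/c)$. Condition (2) says that there are $\alpha,\beta$ with $|f_i+w_i-\alpha|\le h$ and $|f_i-w_i-\beta|\le h$ for all $i$. Put $t=(\alpha-\beta)/2$ and $\log y_i=f_i-(\alpha+\beta)/2$. The conditions become $|\log y_i\pm x_i|\le h$, which define $D$. Each step is reversible. □

Since both views sum to one, $\sum_i c_ie^{\pm x_i}=e^{\mp t}$. Therefore $\cosh t=\sum_i c_i\cosh x_i\le Z\cosh h$. This gives $Z\ge\operatorname{sech}h$ and, as $Z\le1$, also $|t|\le t_Z\le h$. Every $Z\in[\operatorname{sech}h,1]$ occurs: take two tokens with $c_i=Z/2$, $w_i=\pm\operatorname{arcosh}(1/Z)$, and $p^\star=r$.

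Define $b_t^\pm=b_t/2\mp\sinh t/(2\sinh h)$. Every $P$ in the span of $1,\cosh x,\sinh x$ satisfies

$$\sum_i c_iP(x_i)=a_tP(0)+b_t^+P(h)+b_t^-P(-h), \tag{12}$$

as one checks on these three functions.

**Pointwise bounds.** The convex function $\rho(\log\rho-m)$ equals $-\zeta$ at $\rho=e^{\pm h}$, so it is at most $-\zeta$ in between. Taking $\rho=ye^{\pm x}$ and then averaging the two signs gives, on $D$,

$$y(\log y\pm x-m)\le-\zeta e^{\mp x},\qquad y(\log y-m)\le-\zeta\cosh x. \tag{13}$$

Equality holds at the corners.

Next, $e^{h-|x|}-1\le(e^h-1)(\cosh h-\cosh x)/k$ for $|x|\le h$. Indeed, as functions of $|x|$, the left side is convex, the right side is concave, and they agree at $0$ and $h$. Summing gives

$$Y-Z\le\sum_i c_i\big(e^{h-|x_i|}-1\big)\le(e^h-1)a_t,\qquad\text{so}\qquad Y\le Y_t\le Y_0. \tag{14}$$

**Error bounds.** Summing (13) against $c$ yields

$$\mathcal E(p_0)=\frac1Y\sum_i c_iy_i(\log y_i+x_i)+t-\log Y\le\varphi(e^{-t}Y), \tag{15}$$

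$$\mathcal E(r)-\log Z\le m-\frac{\zeta\cosh t}{Y}-\log Y\le\min\{\varphi(Y),\ \Psi-\log\cosh t\}. \tag{16}$$

For a general target $q_i\propto c_i\Gamma_i$ with $\Gamma_i>0$,

$$\mathcal E(q)=\frac1Y\sum_i c_iy_i\log\frac{y_i}{\Gamma_i}+\log\frac{\sum_i c_i\Gamma_i}{Y}.$$

Applying $\log s\le s-1$ to the last term and using $1+R=m-\log\gamma$ gives

$$Y\big(\mathcal E(q)-R\big)\le\sum_i c_iF_i,\qquad F_i=y_i\Big(\log y_i-m-\log\frac{\Gamma_i}{\gamma}\Big)+\Gamma_i. \tag{17}$$

The overall scale of $\Gamma$ is free and may depend on $t$.

### A.3 Upper bound at high consensus

We prove $\mathcal E(q^\sharp)\le R$ for $Z\ge\zeta$, where $\zeta\le\gamma\le1$. Swapping the views preserves $q^\sharp$ and negates $t$, so assume $t\ge0$. Put

$$\kappa=\cosh t-1,\qquad H(v)=\frac{G(v)}\gamma=1+\eta(\cosh v-1),\qquad \eta=\frac{1/\gamma-1}{k}.$$

Then $H(h)=1/\gamma$. By (10), $0\le\eta\le1/3$ and $b\le(1-\zeta)/k\le\zeta/3$.

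**Step 1: large normalizations.** Let $N=\sum_i c_iH(w_i)=Z+(1/\gamma-1)b$. By (11),

$$\gamma N=\zeta(1+\theta),\qquad \theta=\frac b\zeta\log\frac1\gamma.$$

Since $q^\sharp\ge c/N$, inequality (16) gives

$$\mathcal E(q^\sharp)\le\Psi-\log\cosh t+\log N=R+\log\frac{1+\theta}{1+\kappa}.$$

This settles the case $\kappa\ge\theta$.

Now assume $\kappa<\theta$. By (10), the bounds $b\le\zeta/3$ and $b\le1/k$ give $\theta\le h^2/18$ and $\theta\le1$, respectively. Hence $\sinh^2t=\kappa(\kappa+2)\le h^2/6$, so $\sinh t\le h/2$. Also $\kappa/k\le\sinh t/\sinh h$, because $\tanh(t/2)\le\tau$. Since $b_t=b+\kappa/k$, we obtain

$$b_t^+\le\frac b2\le\frac\zeta6,\qquad b_t^-\le\frac b2+\frac{\sinh t}{\sinh h}\le\frac{2\zeta}3. \tag{18}$$

**Step 2: reduction to the corners.** Define

$$\sigma(x)=\log\frac{H(x+t)}{H(t)},\qquad \Gamma(x)=\gamma e^{\sigma(x)},\qquad f(x,y)=y\big(\log y-m-\sigma(x)\big).$$

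Then $q^\sharp_i\propto c_i\Gamma(x_i)$ and $F_i=f(x_i,y_i)+\Gamma(x_i)$. The function $\log H$ is convex, since $H$ is a sum of exponentials with nonnegative coefficients.

Choose $Q(x)=\mu+\alpha e^{-x}+\beta e^x$ with $Q(0)=-\zeta$ and $Q(\pm h)=-m-\sigma(\pm h)$. Evaluating $Q(h)+Q(-h)-2Q(0)\cosh h$ gives

$$2k\mu=\sigma(h)+\sigma(-h)\ge2\sigma(0)=0.$$

The variables $U=e^{-x}/y$ and $V=e^x/y$ map $D$ onto $[e^{-h},e^h]^2$, taking corners to corners. In these variables,

$$\frac{f-Q}{y}=-\log\Big[(1-\eta)\sqrt{UV}+\frac\eta2\big(e^{-t}U+e^tV\big)\Big]+\log H(t)-m-\mu\sqrt{UV}-\alpha U-\beta V.$$

This function is convex, because $\sqrt{UV}$ is concave and $\mu\ge0$. It vanishes at all four corners, so $f\le Q$ on $D$.

The function $P=Q+\Gamma$ lies in the span of $1,\cosh x,\sinh x$. Its values are

$$P(0)=\gamma-\zeta,\qquad P(\pm h)=-R+\psi(\rho_\pm),\qquad\text{where }\ \rho_\pm=\Gamma(\pm h)=\frac{H(h\pm t)}{H(h)H(t)}.$$

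By (6) and (11), $a_t(\gamma-\zeta)-b_tR=-(\kappa/k)(\gamma-\zeta+R)\le-\zeta\kappa$. Thus (12) gives

$$\sum_i c_iF_i\le-\zeta\kappa+b_t^+\psi(\rho_+)+b_t^-\psi(\rho_-). \tag{19}$$

**Step 3: the cost at the disputed corners.** The function $\log H$ is convex, even, 1-Lipschitz, and zero at the origin. It is therefore nondecreasing and superadditive on $[0,\infty)$. With $\eta\le1/3$ and $t\le h$, this gives

$$1\le\rho_+\le e^t,\qquad 1\ge\rho_-\ge\rho(t):=\frac{3e^{-t}}{2+\cosh t}.$$

It follows that $\psi(\rho_+)\le e^t-1-t\le2\kappa$. For the other corner, write $S=\sinh t$, so that $S^2=\kappa^2+2\kappa$ and $\kappa\le S$. For all $t\ge0$,

$$\frac{d}{dt}\psi(\rho(t))=\frac{(3S-2\kappa)(3+\kappa+S)}{(3+\kappa)^2}=\frac{9S+S\kappa+\kappa^2}{(3+\kappa)^2}\le S.$$

Integration from zero gives $\psi(\rho_-)\le\psi(\rho(t))\le\kappa$. Since $\psi\ge0$, (18) bounds the right side of (19) by $\zeta\kappa(-1+\frac13+\frac23)=0$. The claim follows from (17). □

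### A.4 Upper bound at low consensus

We prove $\mathcal E(q^\sharp)\le R$ for $Z<\zeta$. Here $\ell=\log\gamma\in(0,m-1]$. By (9) and (11),

$$a\gamma k\le R,\qquad R+\ell=m-1\le h\tau=\zeta k. \tag{20}$$

The interval defining $\hat t$ contains $t$, so $\hat t$ lies between $0$ and $t$. Put $s=|t-\hat t|\le|t|\le t_Z$ and $v_i=|w_i-\hat t|\le h$. Then $|x_i|\ge v_i-s$.

We apply (17) with $\Gamma_i=G(v_i)$. The function $L(v)=\log(\gamma/G(v))$ is increasing and convex on $[0,h]$, with $L(0)=0$ and $L(h)=\ell$.

**Step 1: controlling the shift.** We claim that

$$L(v_i)-|x_i|\le L(s). \tag{21}$$

For $z>0$, we have $\cosh z\ge z\coth z$, and $z\coth z-z=2z/(e^{2z}-1)$ is decreasing. Since $\ell<h$, these facts and (20) give

$$\cosh(h-\ell)\ge m-\ell=1+R\ge1+ak=\cosh t_Z.$$

Hence $s+\ell\le h$.

If $v_i\le s$, monotonicity of $L$ proves (21). On $[s,h]$, the convex function $L(v)-(v-s)$ has endpoint values $L(s)\ge0$ and $\ell+s-h\le0$. This proves (21) for $v_i>s$.

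**Step 2: a bound for each token.** Drop the index $i$ and put $\xi=|x|$. We claim that

$$y\big(\log y-m+L(v)\big)\le-\zeta\cosh x+L(v)+(e^{h-\xi}-1)L(s). \tag{22}$$

The left side is convex in $y$, so it suffices to check $y=e^{\pm(h-\xi)}$. At the lower endpoint, $y\le1$ and (22) follows from (13). At the upper endpoint, (9) shows that the left side equals

$$-\zeta\cosh\xi+(\zeta\sinh\xi-\xi)+L(v)+(e^{h-\xi}-1)\big(L(v)-\xi\big).$$

Now $\zeta\sinh\xi\le\xi$ on $[0,h]$, so (21) gives (22).

Also $L(v)+G(v)=\gamma+\psi(G(v))-\psi(\gamma)$. The value $G(v)$ is a convex combination of $\gamma$ and $1$, with weight $(\cosh v-1)/k$ on $1$. Convexity of $\psi$ therefore gives

$$L(v)+G(v)\le\gamma-\psi(\gamma)\frac{\cosh v-1}{k}.$$

We sum these bounds against $c$. Using $\sum_i c_i(\cosh v_i-1)=\cosh\hat t-Z\ge kb$, together with (14) and then (11),

$$\sum_i c_iF_i\le-\zeta\cosh t+\gamma Z-b\psi(\gamma)+a(e^h-1)L(s)=-\zeta(\cosh t-1)+a(e^h-1)L(s). \tag{23}$$

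**Step 3: absorbing the last term.** By (20), $a\le1/\gamma$. Hence

$$G(s)\ge G(t_Z)=\gamma-(\gamma-1)a\ge\gamma-1+1/\gamma.$$

Combine this with $L(s)\le(\gamma-G(s))/G(s)$, $a\le R/(\gamma k)$, and $e^h-1=k(1+1/\tau)$. The result is

$$a(e^h-1)L(s)\le R\lambda\Big(1+\frac1\tau\Big)\frac{\cosh s-1}{k},\qquad \lambda=\frac{\gamma-1}{\gamma^2-\gamma+1}.$$

Here $\lambda\le1/3$ because $(\gamma-2)^2\ge0$, and $\lambda\le1-1/\gamma\le\ell$. There are two cases.

- If $\tau\ge1/2$, then $R\lambda(1+1/\tau)\le R\le h\tau$.
- If $\tau<1/2$, then $h<\log3$. By (20), $R\lambda\le R\ell\le h^2\tau^2/4$. Thus $R\lambda(1+1/\tau)\le h\tau\cdot h(1+\tau)/4\le h\tau$.

Since $h\tau=\zeta k$ and $s\le|t|$, the right side of (23) is nonpositive. With Appendix A.3, this proves the upper bound in Theorem 1(a). □

### A.5 Lower bound for every rule

A *balanced design of density $u$* consists of a positive probability vector $\pi$ and a random set $A$ of its coordinates, such that $\pi(A)=u$ almost surely and $\Pr(i\in A)=u$ for every $i$.

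**Lemma 4 (Small balanced designs).** *For fixed $u\in(0,1)$ and all large $n$, there is a balanced design on $n$ coordinates with density $u+O(2^{-n/8})$.*

*Proof.* Describe a design by its odds $o=1/u-1$. We use three standard operations from the theory of 0–1 matrix games.

- A single coordinate that always belongs to $A$ has odds $0$.
- Complementing $A$ turns positive odds $o$ into $1/o$.
- Two designs on disjoint coordinates combine to give odds $o_1+o_2+1$. To see this, put $1/u=1/u_1+1/u_2$ and scale block $j$ to mass $u/u_j$. Select block $j$ with probability $u/u_j$, and draw $A$ from that block's design.

In particular, one extra coordinate turns $o$ into $o+1$. A continued fraction $[0;n_1,\dots,n_j]$ is thus realized as odds with $1+\sum_i n_i$ coordinates.

Hall (1947) proved that every number in $[\sqrt2-1,\,4\sqrt2-4]$ is a sum $\alpha_1+\alpha_2$ of two continued fractions $[0;n_1,n_2,\dots]$ with all $n_i\in\{1,2,3,4\}$. This interval has length greater than one. Every $o\ge\sqrt2$ therefore equals $n_0+1+\alpha_1+\alpha_2$ for some integer $n_0\ge0$. Truncation after $j$ terms changes each fraction by at most $2^{-j}$. So $8j+O(1)$ coordinates achieve error $O(2^{-j})$.

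If $1<o<\sqrt2$, write $o=1+1/o'$ with $o'>\sqrt2$. The value $o=1$ is realized exactly, and $o<1$ follows by complementing. Finally, splitting a coordinate into copies that enter $A$ together pads the design to exactly $n$ coordinates. □

*Proof of the lower bound in Theorem 1(a).* If $a=0$, then $R=0$ and there is nothing to prove. Otherwise, take a design $(\pi,A)$ of density $u$ on $d-2$ tokens. Give these tokens $c_i=a\pi_i$ and $w_i=0$. Add two tokens with $c_i=b/2$ and $w_i=\pm h$. If $b=0$, use all $d$ tokens for the design instead. The views are normalized because $a+b\cosh h=1$. They have mass $Z$ and do not depend on $A$.

Set $y_i=e^h$ on $A$, $y_i=e^{-h}$ on the other design tokens, and $y_i=1$ on the added tokens. Lemma 3 with $t=0$ shows that $p_A\propto c\odot y$ is admissible. Put $\bar y=ue^h+(1-u)e^{-h}$.

By balance, the normalizer of $p_A$ is always $a\bar y+b$. The mean $\bar p=\mathbb Ep_A$ is obtained by replacing $y_i$ with $\bar y$ on the design tokens. Since $y\log y=my-\zeta$ at $y=e^{\pm h}$,

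$$D_{\rm KL}(p_A\|\bar p)=I(\bar y):=\frac{a(m\bar y-\zeta-\bar y\log\bar y)}{a\bar y+b}. \tag{24}$$

For any target $q$,

$$\mathbb E_AD_{\rm KL}(p_A\|q)=I(\bar y)+D_{\rm KL}(\bar p\|q)\ge I(\bar y).$$

A rule's output is independent of $A$, so every rule, including a randomized one, has $\mathcal W_d\ge I(\bar y)$. By (6),

$$I(\gamma)=\frac{a\gamma R+a(\gamma-\zeta)}{a\gamma+b}=R.$$

Since $e^{-h}<\gamma<e^h$, Lemma 4 provides a design with $\bar y=\gamma+O(2^{-d/8})$. The function $I$ is Lipschitz on $[e^{-h},e^h]$, which proves the bound for large $d$. Enlarging $K$ covers the remaining $d$. □

### A.6 Exact errors of the teacher and the geometric pool

*Proof of Theorem 1(b).* The upper bounds follow from (14)–(16), because $\Phi(Y)=\max_{Y'\le Y}\varphi(Y')$.

For attainment, take $u\in[0,1]$ and $|t|\le t_Z$ with $b_t^\pm\ge0$. Define four tokens by $w_i=x_i+t$ and

$$c=\big(ua_t,\ (1-u)a_t,\ b_t^+,\ b_t^-\big),\qquad x=(0,0,h,-h),\qquad y=(e^h,e^{-h},1,1). \tag{25}$$

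These weights satisfy $\sum_i c_i=Z$ and $\sum_i c_ie^{\pm x_i}=e^{\mp t}$, so they define an admissible triple of mass $Z$. We delete tokens of zero weight and split others to obtain exactly $d$ tokens, which changes neither error. All tokens sit at corners. Hence (15) and the first inequality in (16) are equalities.

At $t=0$, varying $u$ moves $Y$ over $[ae^{-h}+b,\,Y_0]$. The lower endpoint is at most $(a+b\cosh h)/\cosh h=\operatorname{sech}h<\zeta$. We can therefore arrange $Y=\min\{Y_0,\zeta\}$, which attains $R_{\rm geo}$. If $Y_0\ge\zeta$, the same triple attains $R_0=\Psi$.

If $Y_0<\zeta$, then $Z<\zeta\le\operatorname{sech}(h/2)$. Hence, for every $t$,

$$2kb_t^\pm=\frac{\cosh(t\mp h/2)}{\cosh(h/2)}-Z\ge0.$$

Take $u=1$, so that $Y=Y_t$. By continuity, some $|t|\le t_Z$ makes $e^{-t}Y_t$ equal to the smaller of $\zeta$ and its maximum over this range. This attains $R_0$.

Finally, $R_0\ge\Phi(Y_0)=R_{\rm geo}-\log Z$, and both sides equal $\Psi$ when $Z\ge Z_1$. □

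*Proof of Theorem 1(c).* Use (25) with $t=0$ and $ue^h+(1-u)e^{-h}=\gamma$. Let $\bar p\propto c\odot(\gamma,\gamma,1,1)$. The calculation in (24) gives $\mathcal E(\bar p)=R$.

The ratio $\bar p/r$ is constant on the first two tokens and on the last two. The distributions $p^\star$ and $\bar p$ give each of these pairs the same mass. Therefore

$$R_{\rm geo}\ge\mathcal E(r)=R+D_{\rm KL}(\bar p\|r).$$

The last term is positive when $a,b>0$ and $\gamma\ne1$, that is, when $Z\notin\{\operatorname{sech}h,\zeta,1\}$.

In the three remaining cases, $q^\sharp=r$:

- At $Z=1$, we have $w=0$.
- At $Z=\zeta$, we have $G\equiv1$.
- At $Z=\operatorname{sech}h$, we have $t=\hat t=0$, and $\sum_i c_i\cosh w_i=Z\cosh h$ forces $|w_i|=h$ for all $i$.

Part (a) then gives $R_{\rm geo}\le R$. □

### A.7 Size of the gap and uniform improvement

*Proof of Corollary 2.* For $Z\ge\zeta>Z_1$, identity (11) gives

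$$R_{\rm geo}-R=\log\frac{\gamma Z}{\zeta}=\log\Big(1+\frac{b\psi(\gamma)}{\zeta}\Big).$$

By (10), $\psi(\gamma)\le\log(1/\gamma)\le\zeta k$. Since $bk=1-Z$, the first claim follows.

At $Z=Z_1$,

$$R_{\rm geo}\ge\Psi-\log\cosh h=m-1-\log m\ge h-1-\log(1+h).$$

Moreover, $ae^h+b=\zeta(a+b\cosh h)$ gives $a/b=(m-1)/(e^h-\zeta)\le h/(e^h-1)$. By (6), $R\le(a/b)e^{m-1-R}$. Hence

$$e^R-1\le Re^R\le\frac{he^h}{e^h-1}\le1+h.\qquad\square$$

*Proof of Observation 1.* The admissible ideal distributions form a compact convex set $\mathcal P$. Indeed, (2) consists of the linear inequalities $p^\star_i/p_{0,i}\le e^Bp^\star_j/p_{0,j}$ and their analogues for $p_T$. We have $p_0\in\mathcal P$ exactly when $\operatorname{osc}(\delta)\le B$. In that case, no target beats $p_0$ at $p^\star=p_0$.

Otherwise, let $q$ minimize $D_{\rm KL}(\cdot\|p_0)$ over $\mathcal P$. The Pythagorean inequality for such a minimizer over a convex set (Csiszár, 1975) states that

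$$D_{\rm KL}(p\|p_0)\ge D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p_0)\qquad\text{for all }p\in\mathcal P.$$

The last term is positive, so $q$ beats $p_0$ throughout $\mathcal P$.

If $\operatorname{osc}(\delta)\le B$, then some $t$ has $|w_i-t|\le h/2$ for all $i$. Thus $1\le\cosh t=\sum_i c_i\cosh(w_i-t)\le Z\cosh(h/2)$. Conversely, whenever $Z\ge\operatorname{sech}(h/2)$, the two-token example of Appendix A.2 has $\operatorname{osc}(\delta)\le B$. □
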